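# Why Does Depth Replace Precision? A One-Recursion Proof of the Resource Law for Quantized Neural Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery is needed to show that deep low-bit residual networks approach their relaxed limit? The resource law of Soltanalian (2026) bounds the gap by a depth term, a metadata term and an arithmetic term. Its proof uses a discrepancy lemma, an intermediate Euler scheme, Abel summation and four Gronwall estimates. We derive the whole law from one pigeonhole step and one scalar recursion. The argument covers both Hausdorff directions, endpoints and paths, bounded-variation and Hölder time dependence, learned dictionaries, and error feedback. It needs no additional hypothesis. It also reduces the dependence on the dictionary size from quadratic to linear, which is the optimal order.

## At a Glance: Master Law and Mechanism

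**Master law.** For every target $F^\star$, the best implemented error and the structural floor satisfy

$$
\boxed{\;\bigl|E^{\rm impl}_{D,s}(F^\star)-E_{\Omega,\infty}(F^\star)\bigr|\le
\underbrace{S_D}_{\text{depth}}
+\underbrace{L_\Omega\Phi\,\delta_s}_{\text{metadata}}
+\underbrace{\rho e^{LT}+\eta\Phi+\mathcal A}_{\text{arithmetic}}\;}
$$

Here $S_D=O(D^{-1})$ for fields of bounded variation in time, and $S_D=O(D^{-\vartheta}+D^{-1})$ for $\vartheta$-Hölder fields.

**Mechanism.** With $J$ atoms, let the network lag the relaxed flow by $J-1$ steps of mixed motion. When the flow advances once more, $J$ steps are owed to $J$ atoms, so some atom is owed a whole step. Executing that atom restores the lag.

**Reading path.** The complete proof consists of Lemma 3 and Theorems 4 and 5.

## 1 Introduction

A quantized residual network of depth $D$ applies one field from a finite dictionary at each step. A relaxed system may apply any convex combination of these fields at each instant. Soltanalian (2026) proves that the two reachable sets are close, even when the dictionary is encoded in finitely many bits and the arithmetic is inexact. The best finite-depth error for a target is therefore close to its *structural floor*, the distance from the target to the relaxed reachable set.

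That paper calls this result its master law and states it formally as the *floor–depth–metadata–arithmetic resource law*. Its core is the *pure-to-relaxed full-map synthesis* theorem. The proof passes through a chain of intermediate systems and estimates each link separately. This raises a question:

> *Can the executed network be compared with the relaxed flow directly?*

It can. We subtract from their difference a fixed multiple of a point in the convex hull of the current field values. This correction is small by construction, and the remainder obeys a one-step recursion. Metadata and arithmetic errors enter the same recursion as parameters.

**Scope.** We prove both forms of the resource law, their path versions, and the bounded-variation and Hölder synthesis theorems. Every explicit constant is at most the original one, and no lemma from the literature is assumed. The source's results on routing, fixed-teacher converses and certificates are separate theorems and are not treated here.

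**Road map.** Section 2 compares the argument with earlier proofs. Section 3 sets up the model and proves the tracking estimate. Section 4 deduces the resource law, and Section 5 examines the role of dictionary size.

## 2 Related Work and Novelty Boundary

### 2.1 Sum-up rounding

The standard route to first-order relaxation bounds is that of Sager, Bock and Diehl (2012), extended to Banach spaces by Hante and Sager (2013). One bounds the integrated discrepancy of a rounded control, integrates by parts, and applies Gronwall's inequality. This compares two differential equations, so reaching a residual network takes a further Euler estimate.

Soltanalian (2026) follows a discrete version of this route and adds two stability estimates, one for metadata and one for error feedback. Patel and Soltanalian (2026) also use balanced rounding, for constant mixtures of time-independent fields from libraries of varying size.

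### 2.2 Convex hulls and nonconvex Euler schemes

Lemma 3 is classical. It is the finite-set form of Schneider's (1975) result that $M+d\operatorname{conv}M$ is convex for every $M\subset\mathbb R^d$. Fradelizi et al. (2018) survey this result and its relation to the Shapley–Folkman lemma and to discrepancy.

The closest earlier argument is Sandberg's (2008; 2009, Theorem 2.2), for autonomous differential inclusions in $\mathbb R^d$. He keeps a convexified Euler path near the set reachable from the pure state in $d$ convexified steps. He maintains this property through an approximate inclusion between iterated set-valued maps, and he passes to continuous time by a theorem of Dontchev and Farkhi (1989). The idea of a fixed lag is his, and the pigeonhole step also occurs in his work. We replace the iterated maps by a single vector, which removes both the inclusion and the convexified Euler path.

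### 2.3 Error feedback

Tracking the sum of state and carry is standard in sigma–delta quantization (Daubechies and DeVore, 2003) and is used by Soltanalian (2026). Confining a rounding error to a bounded convex set is familiar from error diffusion (Adler et al., 2005). Our lag vector plays the role of the corrector in Soltanalian's transformed error. That corrector is bounded through discrepancy and Abel summation, whereas ours is bounded because it lies in a scaled convex hull.

**Summary of the boundary.** The convexity fact, the lag and the carry are known ideas. The contribution is the direct comparison (9), which makes the intermediate estimates unnecessary.

| | Soltanalian | Sum-up rounding, then Euler | Sandberg | This paper |
|---|---|---|---|---|
| Choice of atoms | discrepancy lemma | discrepancy lemma | inclusion for iterated maps | pigeonhole |
| Summation or integration by parts | yes | yes | no | no |
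| Intermediate trajectory | mixed Euler | switched flow | convexified Euler | none |
| Stability estimates for synthesis | 2 | 2 | 2 | 1 |
| Further estimates for metadata and feedback | 2 | not treated | not treated | 0 |

## 3 Full-Map Reachability with a Fixed Lag

### 3.1 States, dictionaries, and schedules

Let $\mathcal Z$ be a real Banach space. The choice $\mathcal Z=C(\Xi;\mathbb R^q)$ makes each state an entire map on an input set $\Xi$. Fix $z_0\in\mathcal Z$, a horizon $T>0$ and a depth $D$. Put $h=T/D$ and $t_k=kh$.

A metric space $(\Omega,d_\Omega)$ indexes dictionaries of $J$ fields, or *atoms*, $G_1^\omega,\dots,G_J^\omega:[0,T]\times\mathcal Z\to\mathcal Z$. An $s$-bit code is a nonempty set $\Omega_s\subset\Omega$ with at most $2^s$ points. Its covering radius is $\delta_s$, so every $\omega$ lies within $\delta_s$ of a point of $\Omega_s$.

A schedule $\sigma\in\{1,\dots,J\}^D$ generates the *pure states*

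$$z_{k+1}=z_k+hG^\omega_{\sigma_k}(t_k,z_k).$$

A *control* is a measurable map $p$ from $[0,T]$ to the probability simplex in $\mathbb R^J$. It generates the *relaxed trajectory*

$$z(t)=z_0+\int_0^t\sum_jp_j(\tau)\,G^\omega_j(\tau,z(\tau))\,d\tau .$$

### 3.2 Regularity and execution on a common tube

**Assumption 1 (Common tube).** There are a set $\mathcal K\subset\mathcal Z$, constants $B,L,L_\Omega\ge0$ and a threshold $h_0>0$ with the following properties. Write $\|\cdot\|_{\mathcal K}$ for the supremum norm of a field on $\mathcal K$.

1. Every $G_j^\omega(t,\cdot)$ is bounded by $B$ and $L$-Lipschitz on $\mathcal K$, and $\|G_j^\omega(t,\cdot)-G_j^{\omega'}(t,\cdot)\|_{\mathcal K}\le L_\Omega\, d_\Omega(\omega,\omega')$.
2. In the norm $\|\cdot\|_{\mathcal K}$, the maps $t\mapsto G_j^\omega(t,\cdot)$ satisfy one of two conditions.
   - *BV case:* for each $\omega$, their $J$ total variations sum to at most $V$.
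   - *Hölder case:* each is $\vartheta$-Hölder with constant $H$, where $0<\vartheta\le1$.
3. For every $\omega$, each control has a unique relaxed trajectory, and it stays in $\mathcal K$. All pure states lie in $\mathcal K$ when $h\le h_0$.

These conditions follow from those of Soltanalian (2026), with $\mathcal K$ the enlarged tube and $(L,V,H)=(L_z,V_t,H_t)$. Fields that are $L_t$-Lipschitz in time fall under the BV case with $V=JL_tT$.

Throughout, $D\ge\lceil T/h_0\rceil$. Set $V_D=V$ in the BV case and $V_D=DHh^\vartheta$ in the Hölder case. Define

$$
\lambda=J-1,\qquad \Phi=\int_0^Te^{Lt}\,dt,\qquad
S_D=he^{LT}\bigl[2\lambda B+(1+\lambda)(LBT+V_D)\bigr].\tag{1}
$$

**Definition 2 (Execution).** A sequence $x_0=z_0,x_1,\dots,x_D$ in $\mathcal K$ is a *$(\rho,\eta)$-execution of $(\omega,\sigma)$* if there are vectors $r_k,u_k$, with $r_0=0$, such that

$$
x_{k+1}+r_{k+1}=x_k+r_k+hu_k,\qquad \|r_k\|\le\rho,\qquad \|u_k-G^\omega_{\sigma_k}(t_k,x_k)\|\le\eta .\tag{2}
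$$

The pure states form a $(0,0)$-execution. Increment error feedback computes a field value $u_k$, adds the quantized increment $Q(hu_k+r_k)$ to the state, and stores the remainder as the next carry $r_{k+1}$. It therefore satisfies (2), with $\rho$ the residual radius of the quantizer and $\eta$ the field error.

### 3.3 Choosing one atom

**Lemma 3 (Pigeonhole step).** *Let $\mathcal C=\operatorname{conv}\{g_1,\dots,g_J\}\subset\mathcal Z$. For all $v,c\in\mathcal C$ there are an index $j$ and a point $c'\in\mathcal C$ with*

$$v+\lambda c=g_j+\lambda c'.\tag{3}$$

**Proof.** The left side is a combination of $g_1,\dots,g_J$ with nonnegative weights summing to $J$. Some weight is at least $1$. Subtracting $1$ from it leaves nonnegative weights summing to $\lambda$. ∎

### 3.4 The finite-depth tracking law

**Theorem 4 (Tracking).** *Under Assumption 1, fix $\omega\in\Omega$. For every control $p$ there is a schedule $\sigma$, and for every schedule $\sigma$ there is a control $p$, such that the relaxed trajectory $z$ of $(\omega,p)$ and every $(\rho,\eta)$-execution $x$ of $(\omega,\sigma)$ satisfy*

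$$\max_{0\le k\le D}\|z(t_k)-x_k\|\le S_D+\rho e^{LT}+\eta\Phi .\tag{4}$$

**Proof.** *Notation.* For a control $p$ with trajectory $z$, put

$$
g_j(t)=G_j^\omega(t,z(t)),\qquad
\mathcal C_k=\operatorname{conv}\{g_1(t_k),\dots,g_J(t_k)\},\qquad
\varepsilon_k=\max_j\sup_{t_k\le t\le t_{k+1}}\|g_j(t)-g_j(t_k)\|.
$$

Since $z$ is $B$-Lipschitz, state motion contributes at most $LBh$ to $\varepsilon_k$. Time dependence contributes at most the summed variation of the atoms on $[t_k,t_{k+1}]$ in the BV case, and at most $Hh^\vartheta$ in the Hölder case. Hence

$$\sum_{k<D}\varepsilon_k\le LBT+V_D.\tag{5}$$

The point $v_k=h^{-1}\int_{t_k}^{t_{k+1}}\sum_jp_j(t)\,g_j(t_k)\,dt$ lies in $\mathcal C_k$, and the integral equation for $z$ gives

$$\|z(t_{k+1})-z(t_k)-hv_k\|\le h\varepsilon_k.\tag{6}$$

*Pairing.* Suppose $p$ is given, and take any $c_0\in\mathcal C_0$. Given $c_k\in\mathcal C_k$, Lemma 3 provides an index $\sigma_k$ and a point $c_k'\in\mathcal C_k$ with

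$$v_k+\lambda c_k=g_{\sigma_k}(t_k)+\lambda c_k'.\tag{7}$$

Applying the convex weights of $c_k'$ to the vectors $g_j(t_{k+1})$ gives $c_{k+1}\in\mathcal C_{k+1}$ with

$$\|c_k'-c_{k+1}\|\le\varepsilon_k.\tag{8}$$

If instead $\sigma$ is given, let $p$ put all its mass on $\sigma_k$ during $[t_k,t_{k+1})$. Then $v_k=g_{\sigma_k}(t_k)$, and the same construction satisfies (7) with $c_k'=c_k$.

*Recursion.* Define

$$e_k=z(t_k)-x_k-r_k-\lambda hc_k,\qquad a_k=\|e_k\|+\rho+\lambda hB .$$

Since $\|c_k\|\le B$, we have $\|z(t_k)-x_k\|\le a_k$ and $a_0\le\rho+2\lambda hB$. By (2) and (7),

$$
e_{k+1}-e_k=\bigl[z(t_{k+1})-z(t_k)-hv_k\bigr]+\lambda h\bigl[c_k'-c_{k+1}\bigr]+h\bigl[g_{\sigma_k}(t_k)-u_k\bigr].\tag{9}
$$

The first two terms have norms at most $h\varepsilon_k$ and $\lambda h\varepsilon_k$, by (6) and (8). The third has norm at most $h(La_k+\eta)$, by (2) and the Lipschitz bound. Therefore

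$$a_{k+1}\le(1+hL)a_k+(1+\lambda)h\varepsilon_k+h\eta .\tag{10}$$

Iterating, with $(1+hL)^D\le e^{LT}$ and $h\sum_{i<D}(1+hL)^i\le\Phi$, gives

$$a_k\le e^{LT}\Bigl[\rho+2\lambda hB+(1+\lambda)h\sum_{i<D}\varepsilon_i\Bigr]+\eta\Phi .$$

Inserting (5) proves (4). ∎

## 4 The Integrated Resource Law

### 4.1 Depth, metadata, and arithmetic together

An *implementation* assigns grid states $\widehat z_0,\dots,\widehat z_D$ to each pair $(\widehat\omega,\sigma)$ with $\widehat\omega\in\Omega_s$. Let $\mathscr R^{\rm impl}_{D,s}$ be the set of its endpoints and $\mathscr P^{\rm impl}_{D,s}$ the set of its linearly interpolated paths.

Let $\mathscr R_{\Omega,\rm rel}$ and $\mathscr P_{\Omega,\rm rel}$ be the closures of the sets of relaxed endpoints and relaxed trajectories, over all $\omega$ and $p$. Paths carry the uniform norm, and $d_{\rm H}$ denotes Hausdorff distance. For $F^\star\in\mathcal Z$, put

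$$E^{\rm impl}_{D,s}(F^\star)=\operatorname{dist}(F^\star,\mathscr R^{\rm impl}_{D,s}),\qquad E_{\Omega,\infty}(F^\star)=\operatorname{dist}(F^\star,\mathscr R_{\Omega,\rm rel}).$$

**Theorem 5 (Resource law).** *Under Assumption 1, suppose that the implemented endpoint of each pair $(\widehat\omega,\sigma)$ lies within $\mathcal A$ of the endpoint of a $(\rho,\eta)$-execution of that pair. Then*

$$
d_{\rm H}\bigl(\mathscr R^{\rm impl}_{D,s},\mathscr R_{\Omega,\rm rel}\bigr)\le R:=S_D+L_\Omega\Phi\,\delta_s+\rho e^{LT}+\eta\Phi+\mathcal A,\tag{11}
$$

*and $|E^{\rm impl}_{D,s}(F^\star)-E_{\Omega,\infty}(F^\star)|\le R$ for every $F^\star$. If the bound $\mathcal A$ holds at every grid point, both conclusions hold for path sets and path targets, with radius $R+BT/(2D)$.*

**Proof.** Given $(\omega,p)$, take $\sigma$ from Theorem 4 and $\widehat\omega\in\Omega_s$ within $\delta_s$ of $\omega$. By Assumption 1, a $(\rho,\eta)$-execution of $(\widehat\omega,\sigma)$ is a $(\rho,\eta+L_\Omega\delta_s)$-execution of $(\omega,\sigma)$. So (4) places the implemented endpoint of $(\widehat\omega,\sigma)$ within $R$ of $z(T)$.

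Conversely, given $(\widehat\omega,\sigma)$, Theorem 4 with $\omega=\widehat\omega$ supplies a relaxed endpoint within $R$ of the implemented one. Taking closures does not change Hausdorff distance, so (11) follows.

Under the path hypothesis, the same pairs are within $R$ at every grid point, and hence so are their linear interpolants. At time $t_k+\theta h$, with $0\le\theta\le1$, the $B$-Lipschitz curve $z$ differs from its own interpolant by at most $2\theta(1-\theta)Bh\le Bh/2$. This proves the path bound.

The target statements follow from $|\operatorname{dist}(y,X)-\operatorname{dist}(y,Y)|\le d_{\rm H}(X,Y)$. ∎

### 4.2 Recovering the original statements and constants

**Resource law, general arithmetic.** Take the pure states as the execution, so that $\rho=\eta=0$, and let $\mathcal A$ be the schedulewise arithmetic radius $\mathcal A_D$. In the BV case, (11) becomes

$$
R=\frac{C_{\rm syn}}D+L_\Omega\Phi\,\delta_s+\mathcal A_D,\qquad
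C_{\rm syn}=Te^{LT}\bigl[2(J-1)B+JLBT+JV\bigr].
$$

**Resource law, scaled error feedback.** If the covering numbers of $\Omega$ satisfy $\mathcal N(\Omega,\delta)\le(C_\Omega/\delta)^m$, a minimal net of radius $C_\Omega2^{-s/m}$ is an $s$-bit code. Use this code, with $\rho=T\overline\rho_b/D$, $\eta=\eta_{G,D}$ and $\mathcal A=\mathcal A_D^{\rm other}$. Then

$$
R\le\frac{C_{\rm syn}+T\overline\rho_be^{LT}}D+L_\Omega\Phi\,C_\Omega2^{-s/m}+\eta_{G,D}\Phi+\mathcal A_D^{\rm other}.
$$

These are the two inequalities of the source's integrated theorem.

**Synthesis theorems.** For one dictionary and exact arithmetic, $R=S_D$. This equals $C_{\rm syn}/D$ in the BV case and $C_\vartheta D^{-\vartheta}+C_1D^{-1}$ in the Hölder case, with the following constants.

| Constant | Soltanalian (2026) | Theorem 5 |
|---|---|---|
| $C_{\rm syn}$ | $Te^{LT}\bigl[J^2(B+LBT)+\tfrac12LBT+(J+1)V\bigr]$ | $Te^{LT}\bigl[2(J-1)B+JLBT+JV\bigr]$ |
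| $C_\vartheta$ | $T^\vartheta H\bigl[J^2Te^{LT}+\Phi/(\vartheta+1)\bigr]$ | $JHT^{1+\vartheta}e^{LT}$ |
| $C_1$ | $T\bigl[J^2(B+LBT)e^{LT}+\tfrac12LB\Phi\bigr]$ | $Te^{LT}\bigl[2(J-1)B+JLBT\bigr]$ |
| Extra path radius | $2BT/D$ | $BT/(2D)$ |

Since $2(J-1)\le J^2$ and $J\le J^2$, each entry in the last column is at most the original one.

**Remark 6 (Other forms of the arithmetic hypothesis).** The source allows two further ways of supplying arithmetic data.

*Local defects.* Suppose the ideal step $k$ is $\kappa_k$-Lipschitz and the implemented step with atom $j$ differs from it by at most $\beta_{k,j}$. The gap $d_k=\|\widehat z_k-z_k\|$ then obeys $d_{k+1}\le\kappa_kd_k+\beta_{k,\sigma_k}$. So one may take $\mathcal A_D=\max_\sigma\sum_k\beta_{k,\sigma_k}\prod_{\ell>k}\kappa_\ell$.

*A separate tube.* Suppose the feedback states lie in a second tube, which contains the pure states $z_k$ and on which the fields are $L$-Lipschitz. Put $e_k=z_k-x_k-r_k$ and $a_k=\|e_k\|+\rho$. Then $e_{k+1}-e_k=h[G^{\widehat\omega}_{\sigma_k}(t_k,z_k)-u_k]$, so (10) holds with $\lambda=\varepsilon_k=0$ and gives $\|z_k-x_k\|\le\rho e^{LT}+\eta\Phi$. Adding this to $\mathcal A$ and applying Theorem 5 to the pure states yields the same $R$.

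## 5 The Price of Dictionary Size

The value $\lambda=J-1$ was used only to obtain (3). Any smaller value for which (3) is solvable improves the law.

**Corollary 7 (Structured dictionaries).** *Theorems 4 and 5 hold with the following values of $\lambda$ in (1).*

1. *$\lambda=d$, if for every $\omega$, $t$ and $y\in\mathcal K$ the vectors $G_j^\omega(t,y)$ lie in an affine subspace of dimension $d$.*
2. *$\lambda=1$, if each dictionary consists of all fields $U_0^\omega+\sum_{i=1}^n\alpha_iU_i^\omega$ with $\alpha\in A^n$, for a finite alphabet $A\subset\mathbb R$.*

**Proof.** In the first case, Carathéodory's theorem writes $(v+dc)/(d+1)$ as a convex combination of at most $d+1$ atoms. The proof of Lemma 3 applies to those atoms.

In the second case, $\mathcal C$ is an affine image of the cube $[\min A,\max A]^n$. Apply Lemma 3 in each coordinate to the two points $\min A$ and $\max A$. The affine map preserves (3), because the coefficients on its two sides have the same sum. ∎

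For general dictionaries, linear growth in $J$ is necessary. The following example is a special case of Theorem 4 of Patel and Soltanalian (2026).

Give $\mathbb R^{J-1}$ the $\ell^1$ norm and let $z_0=0$. Take as atoms the zero field and $B$ times each coordinate vector. If $2D\ge J-1$, the point with all coordinates equal to $Bh/2$ is a relaxed endpoint. Every pure endpoint lies in $Bh\,\mathbb Z^{J-1}$, so

$$\tfrac12(J-1)Bh\le d_{\rm H}\le S_D=2(J-1)Bh .$$

## 6 Discussion and Limitations

The tube is a hypothesis, as in the source, and must be verified for each architecture. The bounds $\rho$, $\eta$ and $\mathcal A$ must likewise account for any saturation or overflow. The schedule in Theorem 4 depends only on the relaxed system, so one schedule serves every encoding and every arithmetic model. Finding a good relaxed control for a given target remains a separate problem.

## 7 Conclusion

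A lag of $J-1$ steps guarantees that some atom can always be executed in full. Once this lag and the arithmetic carry are subtracted, the difference between flow and network satisfies the single identity (9). The depth, metadata and feedback terms of the resource law all follow from iterating it.
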